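# Guaranteed Regret and the Price of the Best Asset: A Majorizing Measure Theorem for Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how cheap an option on the best of $N$ assets can be when the assets are known to move apart. We assume that single-period returns are bounded by $M\le 1/10$, and that the realized quadratic variation between assets $i$ and $j$ is at least $d(i,j)^2$, for a metric $d$ known in advance. With short sales allowed and the number of periods unrestricted, we determine the logarithm of the optimal no-arbitrage lower bound up to universal constant factors, for all $N$, $d$ and $M$. An explicit online trading algorithm achieves this order on every such price path.

As a consequence, Talagrand's lower bound for Gaussian processes extends to every finite family of continuous martingales whose pairwise quadratic variations satisfy such floors. Also, a continuous vector martingale whose terminal covariation is at least a fixed matrix $\Sigma$ dominates a universal multiple of $N(0,\Sigma)$ in convex order.

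## 1 Introduction

A best-of option on $N$ assets pays $\max_i S_{i,T}$ at time $T$. Suppose that each asset costs \$1 today, and that some online trading algorithm, started with \$1, always ends with at most 80% of the value of the best asset. Then the option is worth at least \$1.25. At any lower price one could buy the option, sell short 1.25 copies of the algorithm, and keep the difference without risk. A lower bound on the price is therefore the same thing as an algorithm with *guaranteed regret*.

This observation is due to DeMarzo, Kremer and Mansour [10]. For one stock and a bond, they showed that a floor $Q$ on the quadratic variation forces an at-the-money call to be worth $\Omega(Q)$ for small $Q$. Gofer and Mansour [15] developed lower bounds on regret for individual sequences and improved this to $\Omega(\sqrt Q)$. In both works one number measures the variation. With many assets there is a floor for every pair: two stocks from the same sector may stay close, while stocks from different sectors do not. We ask what all these floors together are worth.

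Let $r_{i,t}$ be the return of asset $i$ in period $t$. We assume only that
$$|r_{i,t}|\le M\le \tfrac1{10},\qquad \sum_{t=1}^T (r_{i,t}-r_{j,t})^2\ge d(i,j)^2\quad\text{for all } i,j, \tag{1}$$
where $d$ is a given metric with diameter $D$. Define
$$\Gamma(d,M)=\min_{\mu}\max_i\int_1^{1/M}-\ln\Big(\sum_j\mu_je^{-\eta^2d(i,j)^2}\Big)\frac{d\eta}{\eta^2},$$
where $\mu$ ranges over probability vectors on the assets. This is a convex minimization problem. Our main result (Theorem 4) is that the optimal lower bound $C^l(d,M)$, valid for all horizons and with short sales allowed, satisfies
$$\ln C^l(d,M)\asymp \min\{D,1\}+\Gamma(d,M).$$
Here $\asymp$ means equality up to universal constant factors. We make no attempt to optimize the constants, and ours are far too weak for numerical use.

The result has consequences outside finance. Let
$$\gamma(d)=\inf_\mu\max_i\int_0^\infty\sqrt{\ln\frac1{\mu(B(i,\epsilon))}}\,d\epsilon,$$
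where $B(i,\epsilon)$ is the closed ball of $d$. The majorizing measure theorem of Fernique and Talagrand [13, 22] states that $\mathbb E\max_iZ_i\asymp\gamma(d)$ for a centered Gaussian vector with $\mathbb E(Z_i-Z_j)^2=d(i,j)^2$. For arbitrary continuous martingales started at zero, we show (Theorem 7) that
$$[X_i-X_j]_T\ge d(i,j)^2\ \text{ a.s. for all } i,j\quad\Longrightarrow\quad \mathbb E\max_iX_i(T)\ge c\,\gamma(d).$$
Volatilities and correlations may depend on the past in any way, and they need not be bounded above. To our knowledge, this extension is new.

The classical proof combines Sudakov's inequality with Gaussian concentration, and floors give no concentration. Nor can one condition on the realized variations and treat the market as Gaussian. The conclusion fails if the floors hold only after a path-dependent relabeling of the assets (Claim 9).

Our algorithm groups the assets into nested cells and updates weights with a different learning rate at each level. Fine updates move weight only inside a cell, so they do not disturb the coarser levels. At each level the market has two choices. It can concentrate the weights on a few cells, or it can leave them spread over assets that are far apart. Both require variation, and a potential function turns this variation into regret. The regrets of the different levels add up.

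The weight update is a multilevel form of the one in [8, 10]. Appendix A reviews related work and the other ideas that we borrow.

## 2 Model

Time is discrete and there are $N$ assets, with prices $S_{i,t}=S_{i,t-1}(1+r_{i,t})$. Unless stated otherwise, $S_{i,0}=1$. The interest rate is zero. We fix $0<M\le1/10$ and a metric $d$ on $\{1,\dots,N\}$ with diameter $D>0$. Distinct assets may be at distance zero. A sequence of return vectors satisfying (1) is a $(d,M)$ *price path*.

An *online trading algorithm* starts with value $G_0$. Before each period it divides its current value $G_t$ among the assets, using only past returns. Negative positions are allowed. The algorithm knows $d$ and $M$, but not $T$.

**No Arbitrage Assumption:** Only $(d,M)$ price paths can occur. If one security or algorithm pays at least as much as another on all of them, then it costs at least as much.

The letters $c$ and $C$ denote positive universal constants.

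## 3 An online trading strategy: `cascade`

**Notation:** For a probability vector $\mu$ and a function $h$ on the assets, write $\langle h\rangle_\mu=\sum_i\mu_ih(i)$. For $\eta>0$ let
$$\varphi_\mu(i,\eta)=-\ln\sum_j\mu_je^{-\eta^2d(i,j)^2},\qquad \Phi_\mu(\eta)=\langle\varphi_\mu(\cdot,\eta)\rangle_\mu .$$
The function $\varphi_\mu(i,\eta)$ is convex in $\mu$, nondecreasing in $\eta$, and lies in $[0,\eta^2D^2]$. By Jensen's inequality, $\varphi_\mu(i,\eta)/\eta^2$ is nonincreasing in $\eta$.

The following lemma assigns to every asset a nearby representative. The proofs for this section are in Appendix B.

**Lemma 1** *For every $\mu$ and $\eta>0$ there are a map $q$ from assets to assets, and weights $\nu\ge0$ of total mass at most one, such that for all $i$,*
$$\eta^2d(i,q(i))^2\le20\,\varphi_\mu(i,\eta),\qquad \ln\frac1{\nu(q(i))}\le2\,\varphi_\mu(i,\eta).$$
*If $\eta D\le1$, then $q$ is constant.*

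**Rates and cells:** The parameter of `cascade` is a probability vector $\pi$. Assets with $\pi_i=0$ are discarded. Let $\beta=1000$, let $J\ge0$ be the largest integer with $\beta^J\le1/(10M)$, and put $a_k=\Phi_\pi(\beta^k)/\beta^k$ for $0\le k\le J$.

Of the even indices and the odd indices, choose the class with the larger sum of $a_k$, taking the even class in a tie. The *learning rates* $\eta_1<\dots<\eta_L$ are the numbers $\beta^k$ in the chosen class. Thus $\eta_{n+1}=\beta^2\eta_n$.

For $n<L$, let $q_n$ be the map of Lemma 1 for the measure $\pi$ and the rate $\beta\eta_n$. Let $q_L$ be the identity. The partition $\mathcal P_n$ groups assets with the same values of $q_1,\dots,q_n$. So $\mathcal P_0$ has one cell and $\mathcal P_L$ consists of singletons. Write $A_n(i)$ for the cell of $i$ in $\mathcal P_n$, and $\Pi_n^\mu h$ for the function obtained by averaging $h$ over each such cell with weights $\mu$. Define
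$$\rho_n(i)=d(i,q_n(i))^2,\qquad \ell_n(i)=\ln\frac1{\pi(A_n(i))},$$
$$g_n=\Pi_n^\pi\big(\varphi_\pi(\cdot,\eta_n)-8\eta_n^2\rho_n\big)-16\eta_n^2\rho_n-\ell_{n-1}.$$
All of this is computed before trading starts.

**Algorithm `cascade`:** The algorithm maintains a probability vector $p$ and functions $y,e_1,\dots,e_L$ on the assets. Initially $p=\pi$, $y(i)=\ln S_{i,0}$ and $e_n=0$. With $\theta=10^{-3}$, it computes in each period
$$\Lambda=\sum_{n=1}^L\eta_n(\Pi^p_n-\Pi^p_{n-1}),\qquad \kappa_n(i)=\ln\frac{p(A_n(i))}{p(A_{n-1}(i))}-\ln\frac{\pi(A_n(i))}{\pi(A_{n-1}(i))},$$
$$f=y+\theta\sum_{n=1}^L\frac{g_n-\kappa_n-80\eta_n^2e_n}{\eta_n}.$$
It invests the fraction $p_i\big(1+(\Lambda f)(i)\big)$ of its value in asset $i$. These fractions sum to one, since $\langle\Lambda h\rangle_p=0$ for every $h$.

After seeing the return vector $r$, it sets $\bar r=\langle r\rangle_p$ and $x=(r-\bar r)/(1+\bar r)$, and updates
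$$p'=p\,(1+\Lambda x),\qquad y'=y+\ln(1+x),\qquad e_n'=e_n+(x-\Pi_{n-1}^px)^2 .$$
If its value ever becomes nonpositive, it holds that value in a single asset from then on. A period takes $O(N\ln(1/M))$ arithmetic operations and logarithms.

**Theorem 2** *For any $\pi$ and any positive initial prices, `cascade` started with $G_0=1$ satisfies, on every $(d,M)$ price path,*
$$G_T\le\exp\Big(-\sum_i\pi_i\ln S_{i,0}-c_0\int_1^{1/M}\Phi_\pi(\eta)\frac{d\eta}{\eta^2}\Big)\max_iS_{i,T},$$
*where $c_0=\theta/(40\beta)$.*

## 4 The optimal robust lower bound

**Definition 3** *$C^l(d,M)$ is the supremum of the initial values $G_0$ from which some online trading algorithm guarantees $G_T\le\max_iS_{i,T}$, for every $T$ and every $(d,M)$ price path of length $T$.*

By the no arbitrage assumption, the best-of option costs at least $C^l(d,M)$.

**Theorem 4** *For every $N$, every metric $d$ and every $0<M\le1/10$,*
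$$c\,\big(\min\{D,1\}+\Gamma(d,M)\big)\le\ln C^l(d,M)\le C\,\big(\min\{D,1\}+\Gamma(d,M)\big).$$

We need two claims, proved in Appendix C. The first handles floors so small that a single jump can meet them.

**Claim 5** $C^l(d,M)\ge1+\min\{D,1\}/12$.

**Claim 6** *For some $T$, there is a distribution on finitely many $(d,M)$ price paths of length $T$ under which the price vector is a martingale and*
$$\ln\mathbb E\max_iS_{i,T}\le C\big(\min\{D,1\}+\Gamma(d,M)\big).$$

**Proof of Theorem 4:** Let $F_\mu(i)=\int_1^{1/M}\varphi_\mu(i,\eta)\eta^{-2}d\eta$. This is continuous and convex in $\mu$. By the minimax theorem there is a $\pi$ with $\min_\mu\langle F_\mu\rangle_\pi=\Gamma(d,M)$. Taking $\mu=\pi$ gives
$$\int_1^{1/M}\Phi_\pi(\eta)\frac{d\eta}{\eta^2}\ge\Gamma(d,M). \tag{2}$$
By scaling the algorithm of Theorem 2, we get $\ln C^l\ge c_0\Gamma$. Together with Claim 5 this proves the first inequality.

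Under the distribution of Claim 6, the value of every algorithm is a martingale. So any algorithm in Definition 3 has $G_0=\mathbb EG_T\le\mathbb E\max_iS_{i,T}$, which proves the second inequality. □

The paths of Claim 6 can be padded with zero returns. Hence Theorem 4 also holds when the horizon is known in advance, provided it is large enough in terms of $d$ and $M$.

**Special case: equal floors.** Let $d(i,j)^2=Q$ for all $i\ne j$. By symmetry and convexity the uniform $\mu$ is optimal, and $\varphi_\mu(i,\eta)\asymp\min\{\eta^2Q,\ln N\}$. Integrating,
$$\ln C^l\asymp\min\{\sqrt Q,1\}+\min\Big\{\ln N,\ \sqrt{Q\ln N},\ \frac QM\Big\}.$$
The term $\ln N$ reflects the fact that buying all the assets covers the option. The term $\sqrt{Q\ln N}$ is the usual order of worst-case regret with $N$ experts; here it is forced on every path. The term $Q/M$ appears because each asset can meet its floors with about $Q/M^2$ jumps of size $M$.

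## 5 A majorizing measure theorem for martingales

Letting the returns tend to zero in Theorem 2 gives the following result. The proofs for this section are in Appendix D.

**Theorem 7** *Let $X_1,\dots,X_N$ be continuous martingales on $[0,T]$ for a common filtration, with $X_i(0)=0$. Let $d$ be a deterministic metric such that $[X_i-X_j]_T\ge d(i,j)^2$ almost surely for all $i,j$.*

*(i) We have $\mathbb E\max_iX_i(T)\ge c\,\gamma(d)$.*

*(ii) If $d(i,j)^2=\mathbb E(Z_i-Z_j)^2$ for a centered Gaussian vector $Z$, then for all $b\in\mathbb R^N$,*
$$\mathbb E\max_i\,(b_i+X_i(T))\ge\mathbb E\max_i\,(b_i+cZ_i).$$

When the $X_i$ are linear functions of a Brownian motion, (i) is Talagrand's theorem, which our proof does not use. If also $[X_i-X_j]_T\le K^2d(i,j)^2$, then the increments are subgaussian, and the classical chaining bound [23] gives the matching estimate $\mathbb E\max_iX_i(T)\le CK\gamma(d)$.

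**Corollary 8** *Let $X$ be a continuous martingale in $\mathbb R^m$ with $X(0)=0$. Suppose that $[X]_T\succeq\Sigma$ almost surely, for a fixed positive semidefinite matrix $\Sigma$, and let $Z\sim N(0,\Sigma)$. Then $\mathbb Eh(X(T))\ge\mathbb Eh(cZ)$ for every convex $h:\mathbb R^m\to\mathbb R$.*

**Proof:** If $h(z)=\max_{i\le N}(b_i+v_i\cdot z)$, apply Theorem 7(ii) to the martingales $v_i\cdot X$. Every convex $h$ is an increasing limit of such functions. □

So for continuous prices, a floor on the total realized covariance of price changes bounds the value of every convex European payoff from below. The bound is the Gaussian price at a universal fraction of the volatility, whatever the number of assets. We do not determine the best fraction.

Finally, it is essential that the floors are attached to specific pairs in advance.

**Claim 9** *For every $L\ge1$ there are a metric $d$ with $\gamma(d)\ge L/2$, and continuous martingales started at zero with $\mathbb E\max_iX_i(T)\le C$, with the following property. Almost surely there is a permutation $\sigma$, depending on the path, such that $[X_i-X_j]_T=d(\sigma(i),\sigma(j))^2$ for all $i,j$.*

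## A Literature review

**Pricing.** Upper bounds on option prices against an adversary are studied in [10, 11], and their convergence to the Black-Scholes price in [1, 2]. Comparison theorems such as [16] assume a bound on the volatility at every instant. For one continuous asset, a time change shows that a bound on total variance suffices; see Mykland [20]. This argument does not extend directly to many assets, because different pairs accumulate their variation at different times. Sharp inequalities for one martingale with jumps and its quadratic variation appear in [9, 21].

**Suprema of processes.** In a Gaussian market, the logarithm of the best-of price is a minimax coding regret, which Mourtada [19] characterized up to constants. The expression $\min\{\sqrt{Q\ln N},Q/M\}$ is familiar from Talagrand's minoration for sums of independent signs with deterministic coefficients [23]. In our setting the coefficients adapt to the past, and the decoupling inequalities that would remove this dependence fail for general norms [14]. Block, Dagan and Rakhlin [4] use majorizing measures to study worst-case regret, whereas we need regret on every admissible sequence.

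**Ideas that we use.** Hierarchies of weighted forecasters give upper bounds on regret in [7]. Our update is a discrete relative of the nested replicator dynamics [18]. Keeping the weights a martingale and tracking their entropy follows stochastic localization [12]. The convex programming view of majorizing measures is developed in [5], and absorbing the errors of neighboring scales resembles the contraction principle of [24].

Prescribing the law of the selected index goes back to Fernique, and Liu [17] related it to rate-distortion theory. Van Handel [25] used it to show that subgaussian vectors are dominated by Gaussian ones in convex order. We borrow that passage to convex order for Corollary 8, which is a comparison in the opposite direction. The Gaussian upper bound in Appendix D is information-theoretic chaining, as in [3, 17].

## B Proofs from Section 3

**Proof of Lemma 1:** By scaling $d$ we may assume $\eta=1$. Write $\varphi_i=\varphi_\mu(i,1)$ and $B_i=\{j:d(i,j)^2\le\varphi_i+1\}$. From $e^{-\varphi_i}\le\mu(B_i)+(1-\mu(B_i))e^{-\varphi_i-1}$ we get
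$$\mu(B_i)\ge e^{-\varphi_i}\frac{e-1}{e-e^{-\varphi_i}}\ge\frac{e^{-\varphi_i}}{1+\varphi_i}\ge e^{-2\varphi_i}.$$
Scan the assets in increasing order of $\varphi_i$, and select $i$ if $B_i$ is disjoint from the balls selected so far. Put $\nu(j)=\mu(B_j)$ for selected $j$, and $\nu(j)=0$ otherwise. For every $i$ there is a selected $j=q(i)$ with $\varphi_j\le\varphi_i$ and $B_j\cap B_i\ne\emptyset$. This proves the bound on $\nu$.

It also gives $d(i,j)^2\le4(\varphi_i+1)$, which is at most $20\varphi_i$ if $\varphi_i\ge1/4$. Suppose instead that $\varphi_i<1/4$. Every asset is at distance at least $d(i,j)/2$ from $i$ or from $j$, so
$$2-2\varphi_i\le e^{-\varphi_i}+e^{-\varphi_j}\le1+e^{-d(i,j)^2/4}.$$
Since $1-2\varphi_i\ge e^{-4\varphi_i}$, we get $d(i,j)^2\le16\varphi_i$.

Finally, if $D\le1$, every ball contains all the assets, so only one is selected. □

We analyze `cascade` through the potential $\Psi=\langle f\rangle_p$. Three lemmas bound its increments, its final value and its initial value.

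**Lemma 10** *In each period, $p'$ is a positive probability vector and $\Psi'-\Psi\ge\langle x\,\Lambda f\rangle_p$.*

**Proof:** Let $m_n=\Pi_n^px$, so that $m_0=0$ and $m_L=x$. Put
$$\Delta_n=m_n-m_{n-1},\qquad v_n=\langle\Delta_n^2\rangle_p,\qquad u_n=\sum_{k\le n}\eta_k\Delta_k,\qquad u=u_L=\Lambda x.$$
The $\Delta_n$ are orthogonal in $L^2(p)$, and $\Pi_n^pu=u_n$.

The values of $x$ lie in an interval that contains zero and has length at most $2M/(1-M)\le20M/9$. In particular $|x|\le2/9$. With $\eta_0=0$, summation by parts gives $u_n=\sum_{k\le n}(\eta_k-\eta_{k-1})(m_n-m_{k-1})$. Hence $|u_n|\le20M\eta_n/9\le1/4$. Since $\langle u\rangle_p=0$, the vector $p'$ is a positive probability vector.

The operator $\Lambda$ is self-adjoint in $L^2(p)$, so
$$\Psi'-\Psi=\langle uf\rangle_p+\langle f'-f\rangle_{p'}=\langle x\,\Lambda f\rangle_p+\langle f'-f\rangle_{p'}.$$
We show that the last term is nonnegative. Let $V=\sum_n\eta_nv_n$.

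First, $\ln(1+x)\ge x-\frac35x^2$ for $|x|\le2/9$. Using $\langle x\rangle_p=0$ and $\eta_n\ge1$,
$$\langle y'-y\rangle_{p'}\ge\langle ux\rangle_p-\tfrac34\langle x^2\rangle_p=\sum_n(\eta_n-\tfrac34)v_n\ge V/4 .$$

Second, $p'(A_n(i))=p(A_n(i))(1+u_n(i))$. Therefore
$$\kappa_n'-\kappa_n=\ln\frac{1+u_n}{1+u_{n-1}}\le\frac{\eta_n\Delta_n}{1+u_{n-1}}.$$
The right side is constant on the cells of $\mathcal P_n$, so
$$\langle\kappa_n'-\kappa_n\rangle_{p'}\le\Big\langle\frac{(1+u_n)\eta_n\Delta_n}{1+u_{n-1}}\Big\rangle_p=\Big\langle\eta_n\Delta_n+\frac{\eta_n^2\Delta_n^2}{1+u_{n-1}}\Big\rangle_p\le\tfrac43\eta_n^2v_n .$$

Third,
$$\langle e_n'-e_n\rangle_{p'}\le\tfrac54\langle(x-m_{n-1})^2\rangle_p=\tfrac54\sum_{k\ge n}v_k.$$
Since $\sum_{n\le k}\eta_n\le2\eta_k$, this gives $\sum_n\eta_n\langle e_n'-e_n\rangle_{p'}\le\frac52V$.

Combining the three estimates,
$$\langle f'-f\rangle_{p'}\ge\Big(\tfrac14-\theta\big(\tfrac43+200\big)\Big)V\ge0.\qquad\square$$

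**Lemma 11** *At the end of a $(d,M)$ price path, $\langle g_n\rangle_p\le\langle\kappa_n+80\eta_n^2e_n\rangle_p$ for every $n$. Hence $\Psi_T\le\max_iy(i)$.*

**Proof:** Fix $n$, and write $\eta=\eta_n$ and $\varphi=\varphi_\pi(\cdot,\eta)$. In each cell of $\mathcal P_{n-1}$ choose an asset that minimizes $e_n$. Let $o(i)$ be the asset chosen in the cell of $i$, and let $R(i)=d(i,o(i))^2$.

In every period, $\Pi_{n-1}^px$ had the same value at $i$ and at $o(i)$. By (1) and the triangle inequality in $\ell_2$,
$$R(i)\le(1+M)^2\sum_t\big(x_t(i)-x_t(o(i))\big)^2\le1.21\Big(\sqrt{e_n(i)}+\sqrt{e_n(o(i))}\Big)^2\le5e_n(i). \tag{3}$$

Next, for any asset $o$, let $W=\sum_j\pi_je^{-2\eta^2d(j,o)^2}$. Since $d(i,j)^2\le2d(i,o)^2+2d(j,o)^2$, we have $e^{-\varphi(i)}\ge We^{-2\eta^2d(i,o)^2}$. It follows that
$$\sum_i\pi_i\,e^{\varphi(i)-4\eta^2d(i,o)^2}\le1. \tag{4}$$

Define $\tilde p_i=\pi_i\,p(A_n(i))/\pi(A_n(i))$. This vector gives each cell of $\mathcal P_n$ the same mass as $p$, and $\langle h\rangle_{\tilde p}=\langle\Pi_n^\pi h\rangle_p$ for all $h$. Moreover,
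$$\tilde p_i\,e^{-\kappa_n(i)-\ell_{n-1}(i)}=\pi_i\,p(A_{n-1}(i)).$$
Applying (4) in each cell of $\mathcal P_{n-1}$, we get $\big\langle\exp(\varphi-4\eta^2R-\kappa_n-\ell_{n-1})\big\rangle_{\tilde p}\le1$. By Jensen's inequality,
$$\langle\varphi\rangle_{\tilde p}\le4\eta^2\langle R\rangle_{\tilde p}+\langle\kappa_n+\ell_{n-1}\rangle_p. \tag{5}$$

The function $R^*(i)=d(q_n(i),o(i))^2$ is constant on the cells of $\mathcal P_n$, so it has the same mean under $p$ and $\tilde p$. Also $R\le2\rho_n+2R^*$ and $R^*\le2\rho_n+2R$. With (3), this gives
$$\langle R\rangle_{\tilde p}\le2\langle\rho_n\rangle_{\tilde p}+4\langle\rho_n\rangle_p+20\langle e_n\rangle_p .$$
Substituting in (5) proves the first assertion. It implies $\Psi_T\le\langle y\rangle_p\le\max_iy(i)$. □

**Lemma 12** $\displaystyle\Psi_0\ge\sum_i\pi_i\ln S_{i,0}+c_0\int_1^{1/M}\Phi_\pi(\eta)\frac{d\eta}{\eta^2}$.

**Proof:** Initially $\kappa_n=e_n=0$, and
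$$\langle g_n\rangle_\pi=\Phi_\pi(\eta_n)-24\eta_n^2\langle\rho_n\rangle_\pi-\langle\ell_{n-1}\rangle_\pi.$$
Put
$$s=\sum_{n\le L}\frac{\Phi_\pi(\eta_n)}{\eta_n},\qquad s'=\sum_{n<L}\frac{\Phi_\pi(\beta\eta_n)}{\beta\eta_n}.$$
By the choice of the parity class, $s'\le s$ and $s\ge\frac12\sum_ka_k$.

Lemma 1 and $\rho_L=0$ give $\sum_n\eta_n\langle\rho_n\rangle_\pi\le20s'/\beta$. The number $\langle\ell_{n-1}\rangle_\pi$ is the entropy of $(q_1,\dots,q_{n-1})$ under $\pi$. By Gibbs' inequality and Lemma 1, the entropy of $q_k$ is at most $2\Phi_\pi(\beta\eta_k)$ for $k<L$. By subadditivity,
$$\sum_n\frac{\langle\ell_{n-1}\rangle_\pi}{\eta_n}\le\sum_{k<L}2\Phi_\pi(\beta\eta_k)\frac2{\eta_{k+1}}=\frac{4s'}\beta .$$
Thus
$$\sum_n\frac{\langle g_n\rangle_\pi}{\eta_n}\ge s-\frac{484}{\beta}s'\ge\frac s2\ge\frac14\sum_ka_k.$$
The intervals $[\beta^k,10\beta^{k+1}]$, $0\le k\le J$, cover $[1,1/M]$, and on the $k$-th one $\Phi_\pi(\eta)/\eta^2\le a_k/\beta^k$. So the integral is at most $10\beta\sum_ka_k$, and the lemma follows. □

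**Proof of Theorem 2:** If the value ever becomes nonpositive, it stays so and there is nothing to prove. Otherwise, each period multiplies it by the positive number
$$1+\bar r+\langle r\,\Lambda f\rangle_p=(1+\bar r)\big(1+\langle x\,\Lambda f\rangle_p\big)\le(1+\bar r)\,e^{\Psi'-\Psi},$$
where we used Lemma 10. Hence $G_T\le H\,e^{\Psi_T-\Psi_0}$, with $H=\prod_t(1+\bar r_t)$.

Since $1+x=(1+r)/(1+\bar r)$, the final value of $y(i)$ is $\ln(S_{i,T}/H)$. Lemma 11 gives $G_T\le e^{-\Psi_0}\max_iS_{i,T}$, and Lemma 12 completes the proof. □

## C Proofs from Section 4

**Proof of Claim 5:** We use a pathwise form of Burkholder's weak-type argument [6]. Assume $d(1,2)=D$, and let
$$a=\tfrac13\min\{D,1\},\qquad z_t=\frac{S_{1,t}}{S_{2,t}}-1,\qquad Q_t=\sum_{s\le t}(z_s-z_{s-1})^2.$$
Let $\tau$ be the first time at which $|z_t|+\sqrt{Q_t}\ge a$. Such a time exists. Otherwise $|z_t|<1/3$ throughout, so $|z_t-z_{t-1}|\ge0.6\,|r_{1,t}-r_{2,t}|$, and then $\sqrt{Q_T}\ge0.6D>a$.

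At time $\tau$ we have $a-|z_\tau|\le\sqrt{Q_\tau}$, and also $|z_\tau|-a\le|z_\tau-z_{\tau-1}|\le\sqrt{Q_\tau}$. Thus $(|z_\tau|-a)^2\le Q_\tau$, which gives
$$|z_\tau|\ge\frac a2+\frac{z_\tau^2-Q_\tau}{2a}=\frac a2+\frac1a\sum_{t\le\tau}z_{t-1}(z_t-z_{t-1}).$$
Further, $|z_T|\ge|z_\tau|+\operatorname{sgn}(z_\tau)(z_T-z_\tau)$. So there are numbers $h_t$, each known before period $t$, with
$$\frac{\max\{S_{1,T},S_{2,T}\}}{S_{2,T}}=1+\frac{z_T+|z_T|}2\ge1+\frac a4+\sum_th_t(z_t-z_{t-1}).$$
Consider the algorithm that starts with $1+a/4$, holds $h_t$ shares of asset 1, and keeps the rest in asset 2. The right side is its final value in units of asset 2. □

**Proof of Claim 6:** Let $\mu$ attain $\Gamma=\Gamma(d,M)$. Put $\lambda_n=2^n$, and let $L$ be the largest integer with $2^{L+1}\le1/M$. By monotonicity of $\varphi_\mu$, for every $i$,
$$\sum_{n=0}^L\frac{\varphi_\mu(i,\lambda_n)}{\lambda_n}\le2\Gamma. \tag{6}$$
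Take $q_n,\nu_n$ from Lemma 1 at rate $\lambda_n$, for $0\le n\le L$. In this proof, the cells of level $n$ are determined by $q_0,\dots,q_n$, and the cells of level $L+1$ are singletons. Put
$$h_n(i)=\sum_{k\le n}\ln\frac1{\nu_k(q_k(i))},\qquad \sigma_0(i)^2=D^2,\qquad \sigma_{n+1}(i)^2=2d(i,q_n(i))^2 .$$
The function $h_n\ge0$ is constant on the cells of level $n$, and the sum of $e^{-h_n}$ over these cells is at most one. Lemma 1 and (6) give
$$\sum_{n=0}^L\frac{h_n(i)}{\lambda_n}\le8\Gamma,\qquad\sum_{n=1}^{L+1}\lambda_n\sigma_n(i)^2\le160\,\Gamma. \tag{7}$$

*The market.* Call a level $n\le L$ active if it has more than one cell. By Lemma 1, this requires $\lambda_nD>1$. Fix $\delta\in(0,M]$ with $\delta^2\sum_{n\le L}\lambda_n\le\min\{D,1\}$.

Each cell $A$ of each active level $n$ receives its own block of periods, with an independent fair sign for each period. An asset $i\in A$ has return $\pm\delta$, following these signs, in the first $\lceil\sigma_n(i)^2/\delta^2\rceil$ periods of the block. At level $L+1$, write $\sigma=\sigma_{L+1}(i)$. Asset $i$ receives $K=\lceil\sigma^2/M^2\rceil$ periods of its own, with independent fair returns $\pm\sigma/\sqrt K$. All other returns are zero. The price vector is a martingale and all returns are bounded by $M$.

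*The floors.* Let $n$ be the first level that separates $i$ and $j$. At this level the two assets move in disjoint periods, so the sum in (1) is at least $\sigma_n(i)^2+\sigma_n(j)^2$. This is at least $d(i,j)^2$, because either $n=0$ or $q_{n-1}(i)=q_{n-1}(j)$.

*The price.* Each $S_{i,T}$ is a product of one factor per level, and the levels are independent.

The factor of level $0$ has mean one and is shared by all assets in a cell. The expectation of its maximum is at most the number of cells, which is at most $\max_ie^{h_0(i)}\le e^{8\Gamma}$.

For an active level $1\le n\le L$, let $W_A(k)$ be the $\pm\delta$ random walk of cell $A$, and put
$$U_n=\max_{A,k}\big(W_A(k)-\lambda_nk\delta^2-h_n(A)/\lambda_n\big)^+.$$
The process $\exp(2\lambda_nW_A(k)-2\lambda_n^2k\delta^2)$ is a supermartingale. The maximal inequality and a union bound give $\Pr[U_n>z]\le e^{-2\lambda_nz}$ for $z\ge0$, so $\mathbb Ee^{U_n}\le e^{1/\lambda_n}$. The sum of $1/\lambda_n$ over these levels is at most $2\min\{D,1\}$. The logarithm of the factor of asset $i$ at level $n$ is at most
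$$U_n+\lambda_n(\sigma_n(i)^2+\delta^2)+h_n(i)/\lambda_n .$$

At level $L+1$, the logarithm of the factor is at most $\sigma\sqrt K$. If $\sigma\le M$, this is at most $2\min\{D,1\}$. Otherwise it is at most $2\sigma^2/M\le4\lambda_{L+1}\sigma^2$.

Multiplying these estimates and using (7) proves the claim. □

## D Proofs from Section 5

Write $I(\pi)=\int_0^\infty\Phi_\pi(\eta)\eta^{-2}d\eta$. Both parts of Theorem 7 follow from one inequality.

**Lemma 13** *Under the assumptions of Theorem 7, for every $\pi$ and $b$,*
$$\mathbb E\max_i\,(b_i+X_i(T))\ge\langle b\rangle_\pi+\frac{c_0}2I(\pi).$$

**Proof:** First let $Y$ be a vector martingale with a fixed finite number of steps, started at zero. Assume that the increments of each coordinate are bounded by $\delta$, and that they satisfy the floors $d$ almost surely. Write $Y_i$ for the final values.

For small $\epsilon$, run `cascade` with initial prices $e^{\epsilon b_i}$, returns equal to $\epsilon$ times the increments of $Y$, floors $\epsilon d$, and $M=\epsilon\delta$. Its value is a bounded martingale. Theorem 2 and a change of variables show that the expected largest final price is at least
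$$\exp\Big(\epsilon\langle b\rangle_\pi+\epsilon c_0\int_\epsilon^{1/\delta}\Phi_\pi(\eta)\frac{d\eta}{\eta^2}\Big).$$
The final price of asset $i$ is $1+\epsilon(b_i+Y_i)+O(\epsilon^2)$, uniformly over paths. Letting $\epsilon\to0$,
$$\mathbb E\max_i\,(b_i+Y_i)\ge\langle b\rangle_\pi+c_0\int_0^{1/\delta}\Phi_\pi(\eta)\frac{d\eta}{\eta^2}. \tag{8}$$

Now sample $X$ at the successive times, capped at $T$, at which some coordinate has moved by $\delta$. As $\delta\to0$, the sums of squared sampled increments of $X_i-X_j$ converge in probability to $[X_i-X_j]_T$. Fix $\alpha>0$. For every small $\delta$ there is thus a $K$ such that the first $K$ sampled increments satisfy the floors $d/2$ with probability at least $1-\alpha$.

On the remaining event, append to each coordinate, in periods of its own, an independent $\pm\delta$ walk of $\lceil D^2/\delta^2\rceil$ steps. Otherwise append zeros. The resulting martingale $Y$ satisfies the floors $d/2$ almost surely. By optional sampling and Jensen's inequality,
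$$\mathbb E\max_i(b_i+Y_i)\le\mathbb E\max_i(b_i+X_i(T))+\alpha N\sqrt{D^2+\delta^2}.$$
Apply (8) for $d/2$, and let $\delta\to0$ and then $\alpha\to0$. Halving the metric halves $I(\pi)$, so the lemma follows. □

**Proof of Theorem 7(i):** Let $I^*=\sup_\pi I(\pi)$. By Lemma 13, it is enough to show $\gamma(d)\le CI^*$. The uniform distribution on two points at distance $D$ shows that $D\le CI^*$.

The minimax argument for (2) applies on any interval $[1/k,k]$. So the compact sets
$$\Big\{\mu:\max_i\int_{1/k}^k\varphi_\mu(i,\eta)\frac{d\eta}{\eta^2}\le I^*\Big\}$$
are nonempty. They decrease with $k$, and a point $\mu$ in their intersection satisfies $\int_0^\infty\varphi_\mu(i,\eta)\eta^{-2}d\eta\le I^*$ for all $i$.

Fix $i$. Let $h(\epsilon)=-\ln\mu(B(i,\epsilon))$ and $\epsilon(\eta)=\sup\{\epsilon\ge0:h(\epsilon)\ge\eta^2\epsilon^2\}$, so that $\epsilon(\eta)\le D$. For $\epsilon<\epsilon(\eta)$,
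$$e^{-\varphi_\mu(i,\eta)}\le e^{-h(\epsilon)}+e^{-\eta^2\epsilon^2}\le2e^{-\eta^2\epsilon^2}.$$
Hence $\epsilon(\eta)^2\le\varphi_\mu(i,\eta)/\eta^2+\min\{D^2,\eta^{-2}\}$. By Fubini's theorem,
$$2\int_0^\infty\sqrt{h(\epsilon)}\,d\epsilon=\int_0^\infty\epsilon(\eta)^2d\eta\le I^*+2D .\qquad\square$$

**Proof of Theorem 7(ii):** Let $\iota$ be any random index, possibly depending on $Z$, and let $\pi$ be its law. For $n\in\mathbb Z$, take $q_n,\nu_n$ from Lemma 1 for $\pi$ at rate $\lambda=2^n$. Since $Z$ is Gaussian,
$$\mathbb E\sum_{j,k}\nu_n(j)\nu_{n-1}(k)\,e^{\lambda(Z_j-Z_k)-\lambda^2d(j,k)^2/2}\le1 .$$
Keep only the term $j=q_n(\iota)$, $k=q_{n-1}(\iota)$. For this term, Lemma 1 gives
$$\lambda^2d(j,k)^2\le200\,\varphi_\pi(\iota,\lambda),\qquad -\ln\big(\nu_n(j)\nu_{n-1}(k)\big)\le4\,\varphi_\pi(\iota,\lambda).$$
By Jensen's inequality,
$$\mathbb E\big(Z_{q_n(\iota)}-Z_{q_{n-1}(\iota)}\big)\le104\,\Phi_\pi(2^n)/2^n .$$
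For very negative $n$ the map $q_n$ is constant, so $\mathbb EZ_{q_n(\iota)}=0$. For large $n$ we have $d(\iota,q_n(\iota))=0$, because $\varphi_\pi(i,\lambda)\le\ln(1/\pi_i)$. Summing over $n$ gives $\mathbb EZ_\iota\le208\,I(\pi)$.

Now let $c=c_0/416$, and let $\iota$ maximize $b_i+cZ_i$. Then
$$\mathbb E\max_i(b_i+cZ_i)=\langle b\rangle_\pi+c\,\mathbb EZ_\iota\le\langle b\rangle_\pi+\frac{c_0}2I(\pi),$$
and Lemma 13 completes the proof. □

**Proof of Claim 9:** Let $N_0=1$, and for $1\le n\le L$ let $N_n=2^{4^{n^2}}$ and $s_n=(\ln N_n)^{-1/2}$. Consider the tree in which each node of level $n-1$ has $k_n=N_n/N_{n-1}$ children. For two leaves whose ancestors first differ at level $n$, put $d^2=2\sum_{m=n}^Ls_m^2$.

Given $\mu$, descend from the root, always to the lightest child. The leaf $i$ that we reach satisfies $\mu(B(i,\epsilon))\le1/N_n$ for all $\epsilon\le s_n$. With $s_{L+1}=0$, this gives $\gamma(d)\ge\sum_n(s_n-s_{n+1})/s_n\ge L/2$.

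The market builds a copy of this tree from the leaves up. The cells of level $L$ are the $N_L$ assets, and one of them is marked. For $n=L,\dots,1$, do the following.

1. Give each cell $A$ of level $n$ an independent Brownian motion, run for time $s_n^2$, and add it to all members of $A$. Let $\xi_A$ be its final value.
2. Merge the marked cell with the $k_n-1$ other cells of largest $|\xi_A|$. The result is the marked cell of level $n-1$.
3. Group the remaining cells, $k_n$ at a time, by any fixed rule.

The realized variations are those of $d$, up to a permutation.

Let $t_n$ be the $k_n$-th largest $|\xi_A|$ at level $n$, and let $\xi_n^*$ be the increment of the marked cell. A cell with an unmarked parent has $|\xi_A|\le t_n$. Each asset belongs to at most one unmarked cell with a marked parent. Hence
$$\max_iX_i(T)\le\sum_nt_n+\sum_n|\xi_n^*|+\max_A|\xi_A|,$$
where the last maximum is over the cells of all levels.

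Summing over the cells of level $n$, we have $k_ne^{t_n^2/(4s_n^2)}\le\sum_Ae^{\xi_A^2/(4s_n^2)}$, and the right side has mean $\sqrt2N_n$. By Jensen's inequality,
$$\mathbb Et_n\le2s_n\sqrt{\ln(\sqrt2N_{n-1})}\le C4^{-n}.$$
Also $\sum_n\mathbb E|\xi_n^*|\le\sum_ns_n\le C$. Finally, $\Pr[\max_A|\xi_A|>z]\le\sum_n2N_n^{1-z^2/2}$, so $\mathbb E\max_A|\xi_A|\le C$. All three terms have expectation bounded independently of $L$. □
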